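\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On the gap between encoding and sketching for earth mover distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketch for the earth mover distance (EMD) is a short summary of a distribution
from which distances can be estimated. In an encoding scheme the summary may be
long, but the estimator reads only a small, adaptively chosen part of it. Li
introduced encoding schemes, built one for doubling metrics, and asked for a
sketch. We show that for EMD the two notions can be exponentially far apart when
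the doubling dimension is allowed to grow.

Our first result is a lower bound. Over every $n$-vertex bounded-degree
expander, a sketch with approximation ratio $D$ needs $\Omega(n^{c/D})$ bits,
for a constant $c>0$. So for sketches of polylogarithmic size over general
metrics, the ratio $O(\log n)$ given by tree embeddings is optimal up to a
factor of $O(\log\log n)$.

Our second result is a family of such expanders that has, after polynomial
preprocessing, a linear encoding scheme with \emph{constant} ratio whose
estimator reads $\polylog(n)$ bits in three rounds. On this family we also give
sketches of size $\tilde O(n^{O(1/D)})$, so the exponent in the lower bound is
tight up to a constant factor. In terms of the doubling dimension $\alpha$,
there are metrics on which $s$-bit sketches have ratio $\Omega(\alpha/\log s)$,
while encodings have constant ratio and polylogarithmic query time.
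\end{abstract}

\section{Introduction}

Let $\mu,\nu$ be distributions over an $n$-point metric $X$. Their \emph{earth
mover distance} $EMD_X(\mu,\nu)$ is the least expected distance between $p$ and
$q$, over all couplings of $p\sim\mu$ and $q\sim\nu$. When many distributions
over one metric have to be compared, one would like to process each of them
separately and then estimate distances from very little data.

The standard method embeds $X$ into random trees \cite{FRT03}, and thereby EMD
into $l_1$ \cite{Cha02}. Together with $l_1$ sketches \cite{Ind06}, this gives
ratio $O(\log n)$ with $\polylog(n)$ bits over every metric. For the planar
grid, Andoni, Do Ba, Indyk and Woodruff \cite{ABIW09} obtained ratio $O(1/\e)$
with $\tilde O(n^\e)$ bits. For metrics of doubling dimension $\alpha$, Li
\cite{Li10} obtained ratio $O(\alpha/\e)$ with query time $\tilde O(n^\e)$. His
construction is an \emph{encoding scheme}: the summary has $\tilde O(n)$ bits,
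and what the estimator has read so far determines what it reads next. He left
the construction of a sketch open. He also pointed out that an encoding scheme
yields a short interactive protocol, and is therefore an obstacle to proving
sketching lower bounds through general communication complexity.

The known lower bounds are much smaller than these upper bounds. Andoni, Indyk
and Krauthgamer \cite{AIK08} proved that ratio $D$ needs $\Omega(\log n/D)$ bits
over the $n$-point hypercube. Andoni, Krauthgamer and Razenshteyn \cite{AKR15}
showed that a norm with an $s$-bit protocol of ratio $D$ embeds into $l_{1-\e}$
with distortion $O(sD/\e)$, and ruled out constant size with constant ratio for
planar EMD. The $l_1$ distortion of planar EMD is now known to be
$\Theta(\log n)$ \cite{GO26}. Since the distortion is $O(\log n)$ over every
metric, this route can give only logarithmic bounds on $s$. Padaki, Singal and
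Waingarten \cite{PSW26} recently proved a polynomial streaming lower bound for a
different problem, the diameter; the lower bounds they list for EMD are those of
\cite{AIK08,AKR15}.

\subsection{Our contribution}

We ask whether the adaptivity in an encoding scheme for EMD can always be
removed, and show that it cannot. We first prove a polynomial lower bound, by an
argument that uses the absence of interaction.

\begin{theorem}[Lower bound for sketches]\label{T:lower}
Fix $d\geq 3$ and $\lambda_0<1$. There is $c>0$ such that the following holds
for all large $n$. Let $G$ be an $n$-vertex graph of maximum degree at most $d$
whose random walk matrix satisfies $\|P-J\|\leq\lambda_0$ (see section
\ref{S:prelim}). For every $D\geq1$, every one-way protocol with ratio $D$ for
EMD over $G$ sends at least $c\,n^{c/D}$ bits. The same bound holds for the size
of any sketch, linear or not.
\end{theorem}

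Thus size $n^\e$ forces ratio $\Omega(1/\e)$, and size $\polylog(n)$ forces
ratio $\Omega(\log n/\log\log n)$. Our main construction shows that on some of
these metrics, adaptivity removes the trade-off.

\begin{theorem}[Encoding scheme]\label{T:encode}
For all large $n$ there is a graph $G_n$, satisfying the hypothesis of theorem
\ref{T:lower} with $d=100$ and $\lambda_0=1/4$, over which EMD has a linear
encoding scheme with ratio $O(1)$. Encodings have $\tilde O(n)$ bits. Given
$G_n$, preprocessing and encoding take polynomial time. The estimator reads
$\polylog(n)$ bits in three rounds. A variant with $O(\log n)$ rounds runs in
$\polylog(n)$ time.
\end{theorem}

In particular, over $G_n$ three messages of $\polylog(n)$ bits achieve a
constant ratio, while a single message needs $n^{\Omega(1)}$ bits for every
constant ratio. We also determine the cost of sketching over $G_n$.

\begin{theorem}[Matching sketch]\label{T:sketch}
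For $1\leq D\leq\ln n$, EMD over $G_n$ has a linear sketch with ratio $D$ and
size $\tilde O(n^{O(1/D)})$.
\end{theorem}

The separation takes the following form in terms of the doubling dimension.

\begin{theorem}[Doubling dimension]\label{T:doubling}
For every sufficiently large integer $\alpha$ and every $n\geq2^\alpha$, there
is an $n$-point metric of doubling dimension at most $\alpha+1$ with two
properties. Every sketch for EMD with $s\geq2$ bits has ratio
$\Omega(\alpha/\log s)$. There is a linear encoding scheme with ratio $O(1)$ and
query time $\polylog(n)$.
\end{theorem}

These results say nothing about bounded $\alpha$, and they do not exclude a
sketch with the particular parameters of \cite{Li10}. The graph $G_n$ is
obtained by the probabilistic method. The ratio in theorem \ref{T:encode} is a
large absolute constant, which we have not tried to optimize.

\subsection{Preliminaries}\label{S:prelim}

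As in \cite{Li10}, all probabilities are multiples of $n^{-\kappa}$ for a fixed
integer $\kappa$; we take $\kappa\geq3$. A scheme has \emph{ratio} $D$ if, for
all $\mu,\nu$, its output lies between $EMD(\mu,\nu)$ and $D\cdot EMD(\mu,\nu)$
with probability at least $2/3$. The metric and the random coins are public. In
a \emph{one-way protocol}, Alice knows $\mu$ and sends one message to Bob, who
knows $\nu$ and gives the output. A sketch is a special case. In each
\emph{round}, the estimator of an encoding scheme reads a set of positions
determined by the earlier rounds. The notation $\tilde O$ hides factors of
$\polylog(n)$.

A graph $G$ on a vertex set $V$ carries its shortest path metric $\dist$. We
write $A^{+j}$ for the set of vertices within distance $j$ of $A$, and
$B(v,j)=\{v\}^{+j}$. For a vector $\sigma$ we put
$\sigma(A)=\sum_{v\in A}\sigma_v$. The random walk matrix is $P=I-L/d$, where
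$L$ is the Laplacian, and $J$ is the matrix with all entries $1/n$.

For $x\in\mathbb R^V$ with sum zero, let $\|x\|$ be the least cost
$\sum_e\mathrm{len}(e)|f_e|$ of a flow $f$ with net outflow $x$. Then
$EMD(\mu,\nu)=\|\mu-\nu\|$. By duality, $\|x\|$ is the maximum of
$\langle\phi,x\rangle$ over $1$-Lipschitz $\phi$. An optimal $\phi$ drops by
exactly $\mathrm{len}(e)$ along each directed edge on which an optimal flow is
positive.

We use three standard linear sketches of a vector $y$ that has
$\mathrm{poly}(n)$ entries of $O(\log n)$ bits. Each fails with probability at
most $n^{-C}$, for any desired constant $C$. As usual, real multipliers are
rounded to $O(\log n)$ bits.
\begin{enumerate}
\item \emph{Estimator} \cite{Ind06}. The median absolute value of
$O(\e^{-2}\log n)$ random Cauchy projections of $y$ is $(1\pm\e)\|y\|_1$. Unless
stated otherwise, we take $\e=1/3$ and multiply by $3/2$, which gives a number
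in $[\|y\|_1,2\|y\|_1]$.
\item \emph{Sampler} \cite{JST11}. For $y\neq0$, a sketch of $\polylog(n)$ bits
returns the index $i$ with probability $(1\pm\frac12)|y_i|/\|y\|_1\pm n^{-C}$.
\item \emph{CountSketch} \cite{CCF02}. A sketch of $\tilde O(\e^{-2})$ bits
gives every $y_i$ up to an additive error of $\e\|y\|_1$.
\end{enumerate}

\section{Overview of the proofs}

In the lower bound, $\mu-\nu$ is a sum of about $\sqrt n$ \emph{dipoles}
$1_u-1_v$, hidden by a random mask. Either all dipoles are short, or about half
of them join independent vertices. An adaptive estimator can sample one endpoint
and then look around it. To show that a single message cannot do as well, we use
its small entropy to approximate its conditional law by the square of a function
with only low frequencies. On such squares, the two kinds of dipoles act in
almost the same way.

The encoding scheme has to work for all inputs. Let $F$ record where an optimal
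flow pays its cost. We show that $F(A)$, for a set $A$ of small diameter, can be
estimated by the $l_1$ norm of a \emph{fixed} linear image of $\mu-\nu$. The
estimate may also count cost paid near $A$. In an expander the neighborhood of
$A$ is much larger than $A$, so we cannot add these estimates over a fixed
partition. Instead we distinguish two kinds of cost. Cost that can be paired
with other cost at a moderate distance is detected at the edges between them, by
taking the \emph{smaller} of the estimates for the two sides of an edge. The
remaining cost forms isolated clumps, and we count each clump once. The first
count is not too large because small subgraphs of $G_n$ are nearly forests. Both
counts can be estimated by importance sampling, the method used in
\cite{Ind07,Li10}.

\section{Hidden dipoles, proof of theorem \ref{T:lower}}

Let $k=\lceil\sqrt n\rceil$, $p=k/n$, $\rho=\lfloor\frac14\log_dn\rfloor$ and
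$t=\lfloor\rho/(7D)\rfloor$. Put $Q=P^t$ and $\lambda=\lambda_0^t$, so that
$\|Q-J\|\leq\lambda$. We show that the message length $s\geq1$ satisfies
\begin{equation}\label{E:goal}
s=\Omega\bigl(\min\{1/\lambda,\sqrt k\}\bigr),
\end{equation}
which implies the theorem. We may assume $\lambda\leq1/4$.

\subsection{The two distributions}

For a symmetric stochastic matrix $S$, an $S$-dipole is a vector $1_u-1_v$ with
$u$ uniform and $v$ drawn from row $u$ of $S$. Let $X_S^\tau$ be a sum of
$\mathrm{Poisson}(\tau k)$ independent $S$-dipoles, and let $X_S=X_S^1$. In the
\emph{near} case, $x$ is the sum of two independent copies of $X_Q$. In the
\emph{far} case, it is the sum of independent copies of $X_Q$ and $X_J$.

With probability $1-o(1)$ there are at most $3k$ dipoles, and then
$\|x\|\leq3kt$ in the near case. In the far case, let $\phi$ be the distance to
the set of all negative endpoints. The positive endpoint $u$ of a $J$-dipole is
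independent of this set, and a ball of radius $\rho$ has at most $2n^{1/4}$
vertices. So $\phi(u)\leq\rho$ with probability $o(1)$. By Markov's inequality,
with probability $1-o(1)$ we have
$\|x\|\geq\langle\phi,x\rangle\geq k\rho/2>D\cdot3kt$.

Let $\Gamma=(\mathbb Z/n^2\mathbb Z)^V$. Alice receives a uniform $z\in\Gamma$,
and Bob receives $y=z+x\in\Gamma$. Alice reads each $z_v$ as an integer in
$[0,n^2)$, puts mass $z_vn^{-\kappa}$ on $v$, and adds the remaining mass to a
fixed vertex. Bob does the same with $y$. Some coordinate wraps around with
probability at most $\E\|x\|_1/n^2=o(1)$. Otherwise their distributions are at
distance $n^{-\kappa}\|x\|$. So the protocol distinguishes the two cases with
advantage at least $1/4$. Fix coins for which this remains true, and let
$g(z)\in\{0,1\}^s$ be the message.

For $\psi:\Gamma\to\mathbb C^{2^s}$, put $\|\psi\|_1=\E_y\sum_i|\psi_i(y)|$ and
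$\|\psi\|_2^2=\E_y\sum_i|\psi_i(y)|^2$. Products and square roots of vectors are
taken coordinatewise. Define $T_S^\tau\psi(y)=\E\psi(y-X_S^\tau)$ and
$T_S=T_S^1$. These operators commute and are contractions for $\|\cdot\|_1$. Let
$\pi_\tau(y)$ be the law of $g(y-X_Q^\tau)$, which is the law of the message
given $z+X_Q^\tau=y$. Bob sees $(y,g(z))$, and $y$ is uniform in both cases.
Hence
\begin{equation}\label{E:adv}
\|(T_Q-T_J)\pi_1\|_1\geq1/2 .
\end{equation}

The characters of $\Gamma$ are $\chi_\omega(y)=\prod_v\omega_v^{y_v}$, where
$\omega$ is a vector of $n^2$-th roots of unity. By the Poisson generating
function,
$$T_S^\tau\chi_\omega=e^{-\tau q_S(\omega)}\chi_\omega,\qquad
q_S(\omega)=p\,\omega^*(I-S)\omega .$$
Put $K=512s$ and $\mathcal L=\{\omega:q_Q(\omega)\leq K\}$. This set is closed
under conjugation.

\subsection{Squares of low frequency functions}

\begin{lemma}\label{L:low}
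There are $\tau\in[0,1]$ and a real function $\psi$ with Fourier support in
$\mathcal L$ such that $\|\psi\|_2\leq1$ and $\|\pi_\tau-\psi^2\|_1\leq1/8$.
\end{lemma}
\begin{proof}
Let $I(\tau)\in[0,s]$ be the mutual information, in nats, between $g(z)$ and
$z+X_Q^\tau$. For some $\tau\in\{0,1/K,\dots,1-1/K\}$ and $\tau'=\tau+1/K$, we
have $I(\tau)-I(\tau')\leq s/K$. Let $y=z+X_Q^\tau$ and $y'=y+X_Q^{1/K}$. Then
$g(z),y,y'$ is a Markov chain. Since relative entropy dominates squared
Hellinger distance,
$$\frac sK\geq\E\,\mathrm{KL}\bigl(\pi_\tau(y)\,\|\,\pi_{\tau'}(y')\bigr)
\geq\E\bigl|\sqrt{\pi_\tau(y)}-\sqrt{\pi_{\tau'}(y')}\bigr|^2
=2-2\bigl\langle T_Q^{1/K}\sqrt{\pi_\tau},\sqrt{\pi_{\tau'}}\bigr\rangle .$$
Both square roots have unit norm, so $\|T_Q^{1/K}\sqrt{\pi_\tau}\|_2^2\geq1-s/K$.

Let $\psi$ be the projection of $\sqrt{\pi_\tau}$ on the characters in
$\mathcal L$. Outside $\mathcal L$ the eigenvalues of $T_Q^{1/K}$ are at most
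$1/e$. Thus $(1-e^{-2})\|\sqrt{\pi_\tau}-\psi\|_2^2\leq s/K$, which gives
$\|\sqrt{\pi_\tau}-\psi\|_2\leq1/16$. By Cauchy--Schwarz,
$\|\pi_\tau-\psi^2\|_1\leq\|\sqrt{\pi_\tau}-\psi\|_2\,
\|\sqrt{\pi_\tau}+\psi\|_2\leq1/8$.
\end{proof}

\begin{lemma}\label{L:square}
If $\psi$ is real, has Fourier support in $\mathcal L$, and $\|\psi\|_2\leq1$,
then $$\|(T_Q-T_J)\psi^2\|_1\leq48\lambda K+18K^2/k .$$
\end{lemma}
\begin{proof}
Let $A=Q-J$. We have
$$e^{-q_Q(\omega)}-e^{-q_J(\omega)}
=p\,\omega^*A\omega\int_0^1e^{-q_{(1-\theta)Q+\theta J}(\omega)}\,d\theta .$$
The integral is the multiplier of an average of contractions. Moreover
$\psi^2=\psi\bar\psi$. It therefore suffices to bound $p$ times the
$\|\cdot\|_1$ norm of
\begin{equation}\label{E:kernel}
\sum_{\omega,\omega'\in\mathcal L}\mathcal K(\omega,\omega')\,
\hat\psi(\omega)\overline{\hat\psi(\omega')}\,\chi_\omega\overline{\chi_{\omega'}},
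\qquad\text{where }\mathcal K(\omega,\omega')=(\omega\bar\omega')^*A(\omega\bar\omega').
\end{equation}
We use the standard factorization bound for Schur multipliers. Say that a kernel
has \emph{size} at most $\gamma$ if it equals
$\langle a(\omega),b(\omega')\rangle$ for Euclidean vectors with
$\sup|a|\cdot\sup|b|\leq\gamma$. For such a kernel, the $i$-th coordinate of
(\ref{E:kernel}) is the inner product of
$\sum_\omega\hat\psi_i(\omega)a(\omega)\chi_\omega$ and
$\sum_\omega\hat\psi_i(\omega)b(\omega)\chi_\omega$. By Cauchy--Schwarz and
Parseval, (\ref{E:kernel}) then has norm at most $\gamma$.

Let $\omega\in\mathcal L$, and let $\beta$ be the absolute value of the average
of its entries. As $I-Q\succeq\frac34(I-J)$, we get $n(1-\beta^2)\leq4K/(3p)$.
Multiply $\omega$ by a unit scalar so that its average is $\beta$; this does not
change $\mathcal K$. Write the result as $\mathbf 1+\xi$. Then $|\xi_v|\leq2$
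for all $v$, and
$$|\xi|^2=2n(1-\beta)\leq B:=3K/p .$$
Define $\xi'$ from $\omega'$ in the same way. Since $A\mathbf 1=0$,
$$\mathcal K(\omega,\omega')=(\xi+\bar\xi'+\xi\bar\xi')^*A(\xi+\bar\xi'+\xi\bar\xi').$$
Expand this into nine terms.
\begin{itemize}
\item Each of the four terms without the product $\xi\bar\xi'$ has size at most
$\lambda B$.
\item Four terms contain the product once. One of them is
$\sum_v\bigl(\overline{(A\xi)_v}\,\xi_v\bigr)\bar\xi'_v$, which has size at most
$2\lambda\sqrt B\cdot\sqrt B$. The other three are symmetric to it.
\item The last term is $\sum_{u,v}A_{uv}(\bar\xi_u\xi_v)(\xi'_u\bar\xi'_v)$.
Give each side a factor $|A_{uv}|^{1/2}$, and put $\zeta_v=|\xi_v|^2$. Since
$|A_{uv}|\leq(A+2J)_{uv}$, the size is at most
$\sup\zeta^T(A+2J)\zeta\leq4\lambda B+2B^2/n$.
\end{itemize}
The sizes add up to at most $16\lambda B+2B^2/n$. Multiplying by $p$ proves the
lemma.
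\end{proof}

\begin{proof}[Proof of theorem \ref{T:lower}]
Since $\pi_1=T_Q^{1-\tau}\pi_\tau$, inequality (\ref{E:adv}) and the two lemmas
give $\frac12\leq\frac14+48\lambda K+18K^2/k$. With $K=512s$, this is
(\ref{E:goal}).
\end{proof}

\section{EMD over locally sparse expanders}\label{S:structure}

From now on $d=100$, and $G=G_n$ is the graph of the following lemma. Its proof
is a routine calculation, which we defer to the appendix. The fact that small
subsets of random graphs are metrically close to trees was exploited in
\cite{ALNRRV12,MN15}.

\begin{lemma}\label{L:graph}
There are constants $c_0,C_0>0$ such that for all large $n$, some $n$-vertex
graph of maximum degree at most $100$ has the following properties:
\begin{enumerate}
\item $\|P-J\|\leq1/4$;
\item its girth is at least $c_0\ln n$;
\item every set $S$ with $1\leq|S|\leq n/4$ spans at most
$\bigl(1+\frac{C_0}{\ln(n/|S|)}\bigr)(|S|-1)$ edges;
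\item every $1$-Lipschitz $\phi$ with median $0$ satisfies
$\sum_ve^{|\phi(v)|}\leq15n$.
\end{enumerate}
\end{lemma}

Fix $x=\mu-\nu\neq0$, and let $m_v=|x_v|$ and $W=m(V)$. (When $x=0$, our
estimate of $W$ is zero and we output zero.) Let $\delta\leq10^{-6}$ be a
positive constant, small enough in terms of $c_0$ and $C_0$. Let
$1\leq H\leq\ln n$ be a parameter. The encoding scheme uses $H=\ln n$, and the
sketch uses a smaller value.

\subsection{Adding a sink}

Only small subgraphs of $G$ are nearly forests, so the radius at which we work
must depend on how concentrated $x$ is. Define
$$\bar m_v=\sum_um_u(2d)^{-\dist(u,v)},\qquad h(v)=\ln(1+n\bar m_v/W),\qquad
R(v)=1+\delta\min\{h(v),H\}.$$
The function $h$ is $6$-Lipschitz and at most $2\ln n$. Also
$\sum_v\bar m_v\leq2W$, so $\sum_ve^{h(v)}\leq3n$.

Form $G^o$ by adding to $G$ a sink $o$, joined to each $v$ by an edge of length
$R(v)$. Fix an optimal flow $f$ for $x$ in $G^o$, and call its cost $\|x\|_R$.
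For $v\in V$, let $F_v$ be the cost of $f$ on the edges at $v$. Then
$m_v\leq F_v$ and $\|x\|_R\leq F(V)\leq2\|x\|_R$.

\begin{lemma}\label{L:sink}
$\|x\|_R\leq\|x\|\leq O(\frac{\ln n}{H})\,\|x\|_R$.
\end{lemma}
\begin{proof}
The first inequality is clear. Let $\phi$ be an optimal potential for $\|x\|$
with median $0$, and let $\phi'(v)$ be the point of $[-h(v),h(v)]$ nearest to
$\phi(v)$. Then $\phi'$ is $6$-Lipschitz on $G$, and
$|\phi'|\leq\frac{2\ln n}{\delta H}R$. By duality in $G^o$,
$\langle\phi',x\rangle\leq O(\frac{\ln n}H)\|x\|_R$. Since
$e^{h(v)}\geq nm_v/W$,
$$\langle\phi-\phi',x\rangle\leq\sum_vm_ve^{|\phi(v)|-h(v)}
\leq\frac Wn\sum_ve^{|\phi(v)|}\leq15W\leq30\|x\|_R .\qedhere$$
\end{proof}

A \emph{scale} is a power of two $\ell\in[1,1+\delta H]$. We always write
$r=13\ell$. The girth exceeds $2000r$ at every scale, because $\delta$ is small.
Define
\begin{align*}
V_\ell&=\{v:\ell\leq R(v)<2\ell\},&Y_\ell^-&=V_\ell^{+500r},\\
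Z_\ell&=\{v:\ell/2\leq R(v)\leq3\ell\},&Y_\ell^+&=\{v:B(v,500r)\subseteq Z_\ell\}.
\end{align*}
The sets $V_\ell$ partition $V$, and each vertex lies in at most three of the
sets $Z_\ell$.

An estimate of $\bar m_v/W$ within a factor of $7$ gives a number
$\tilde R(v)=R(v)\pm2\delta$. We say that $v$ \emph{passes} at scale $\ell$ if
$3\ell/4\leq\tilde R(v)\leq9\ell/4$. Over a distance of $500r$, the function $R$
changes by less than $\ell/20$. So every vertex of $Y_\ell^-$ passes, and every
vertex that passes is in $Y_\ell^+$.

\subsection{Measuring the optimal flow locally}

\begin{lemma}\label{L:local}
Suppose $A^{+r}\subseteq Z_\ell$. If a flow $f'$ in $G^o$ has net outflow $x_v$
at every $v\in A^{+12\ell}$, then $F(A)\leq10\,\mathrm{cost}(f')$. In
particular, $F(A)\leq30\ell\,m(A^{+r})$.
\end{lemma}
\begin{proof}
Let $\phi$ be an optimal potential in $G^o$ with $\phi(o)=0$, so $|\phi|\leq R$.
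Orient the support of $\Delta=f-f'$ so that $\Delta$ is positive. Call an
oriented edge \emph{bad} if $f_e\leq0$. On a bad edge $\Delta_e\leq|f'_e|$.
Along any other oriented edge, $\phi$ drops by the length of the edge. So every
directed walk satisfies
\begin{equation}\label{E:drop}
\text{length}\leq\text{drop of }\phi+2\cdot\text{length of its bad edges}.
\end{equation}

Decompose $\Delta$ into weighted directed cycles and paths from sources to
sinks. The paths end outside $A^{+12\ell}$. Cut all paths and cycles at every
vertex outside $A^{+12\ell}$, including $o$, and keep the pieces that visit $A$.
If a kept piece is closed, or has both ends at $o$, its drop is zero. Otherwise
it contains a path of $G$ between $A$ and $V\setminus A^{+12\ell}$, so its
length exceeds $12\ell$. Its ends lie in $A^{+r}\cup\{o\}$, so its drop is at
most $6\ell$. In either case, (\ref{E:drop}) shows that bad edges make up at
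least a quarter of its length.

The kept pieces carry all of $\Delta$ on the edges that meet $A$. Hence on these
edges $\Delta$ costs at most $4\,\mathrm{cost}(f')$, and $f$ costs at most
$5\,\mathrm{cost}(f')$. Each edge is counted at most twice in $F(A)$. For the
last claim, let $f'$ send $x_v$ directly from each $v\in A^{+12\ell}$ to $o$.
\end{proof}

\begin{lemma}\label{L:linear}
Let $\ell$ be a scale, and let $A$ lie in a ball of radius $200r$. There is a
linear map, depending only on $\ell$ and $A$, such that the $l_1$ norm $N(A)$ of
the image of any $x\in\mathbb R^V$ is at most $150\ell\,m(A^{+r})$. For our
fixed $x$, if $A^{+r}\subseteq Z_\ell$, then $F(A)\leq N(A)\leq300F(A^{+r})$.
\end{lemma}
\begin{proof}
The set $A^{+r}$ induces a forest. Join its vertices to $o$ by edges of length
$\ell$. For a vector $y$ on $A^{+r}$, let $\mathrm{opt}(y)$ be the least cost of
a flow in this graph with net outflow $y$ on $A^{+r}$.

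We embed this graph into trees in the usual way \cite{Cha02}. Root the forest.
For $0\leq i<\ell$, delete the parent edge of each vertex whose depth is $i$
modulo $\ell$, and attach each remaining component to $o$ by its top vertex. In
the resulting spanning tree, every vertex is within $2\ell$ of $o$. A forest
edge is deleted for only one $i$. So every edge has average stretch at most $5$.
Let $c(y)$ be the average cost of routing $y$ in these $\ell$ trees. It is the
$l_1$ norm of a linear image of $y$, and
$\mathrm{opt}(y)\leq c(y)\leq5\,\mathrm{opt}(y)$.

Let $\eta(v)=\min\{1,(r-\dist(v,A))_+/\ell\}$, and set $N(A)=30\,c(\eta x)$. The
first claim follows from $\mathrm{opt}(\eta x)\leq\ell\,m(A^{+r})$. Now assume
$A^{+r}\subseteq Z_\ell$. An optimal flow for $\eta x$ costs at most
$3\,\mathrm{opt}(\eta x)$ in $G^o$, and $\eta=1$ on $A^{+12\ell}$. So lemma
\ref{L:local} gives $F(A)\leq N(A)$.

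By duality, $\mathrm{opt}(\eta x)=\langle\eta\phi,x\rangle$ for some $\phi$ with
$|\phi|\leq\ell$ that is $1$-Lipschitz along the forest. Extend $\eta\phi$ by
zero to $G^o$. It changes by at most $2\,\mathrm{len}(e)$ across each edge $e$,
and it vanishes outside $A^{+r}$. Summing these changes against $f$ gives
$\langle\eta\phi,x\rangle\leq2F(A^{+r})$.
\end{proof}

In the rest of this section, $N(A)$ may be replaced by any fixed estimate in
$[N(A),2N(A)]$. We use only that, when $A^{+r}\subseteq Z_\ell$,
\begin{equation}\label{E:sandwich}
F(A)\leq N(A)\leq600\min\{F(A^{+r}),\ \ell\,m(A^{+r})\}.
\end{equation}

\subsection{Decomposition of the cost}

For $\ell\in\{1,2\}$, lemma \ref{L:local} gives $F(V_\ell)\leq60W$. So fix a
scale $\ell\geq4$. For a directed edge $e=(u,v)$ of $G$, write $\bar e=(v,u)$,
and define the \emph{branch}
$$T_j(e)=\{z:\dist(z,v)\leq j,\ \dist(z,u)=\dist(z,v)+1\}.$$
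The next lemma uses the forest polytope in the same way as \cite{ALNRRV12}.

\begin{lemma}\label{L:twosided}
Let $\sigma\in\mathbb R_{\geq0}^V$ and $j\leq400r$. The sum of
$\min\{\sigma(T_j(e)),\sigma(T_j(\bar e))\}$, over all directed edges with
$T_j(e)\cup T_j(\bar e)\subseteq Z_\ell$, is at most $8(j+1)\sigma(Z_\ell)$.
\end{lemma}
\begin{proof}
On $Z_\ell$ we have $h\geq\ell/(4\delta)$, so
$|Z_\ell|\leq3ne^{-\ell/(4\delta)}$. Let $\gamma=1/(4000r)$. As $\delta$ is
small, lemma \ref{L:graph} shows that each nonempty $S\subseteq Z_\ell$ spans at
most $(1+\gamma)(|S|-1)$ edges. By Edmonds' theorem \cite{Edm71}, a nonnegative
vector on the edges whose sum inside each nonempty $S$ is at most $|S|-1$ is a
convex combination of forests. So there is a random forest on $Z_\ell$ that
omits each induced edge with probability at most $\gamma$.

Say that a vertex of $T_j(e)$ \emph{survives} if the forest contains $e$ and the
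path from the vertex to $e$. This fails with probability at most
$(j+1)\gamma\leq1/8$. By Markov's inequality, with probability at least $1/2$,
half of the mass survives in both $T_j(e)$ and $T_j(\bar e)$. So the expected
minimum of the two surviving masses is at least a quarter of the original
minimum.

Now root the forest, and bound each minimum by the surviving mass on the side
away from the root. A vertex is counted only for the $j+1$ edges above it, each
in two directions.
\end{proof}

Put $A(e)=T_{120r}(e)\setminus T_{r-1}(e)$, and note that
$A(e)^{+r}\subseteq T_{121r}(e)$. The quantities that our algorithms look at are
$$w(e)=\min\{N(A(e)),N(A(\bar e))\},\qquad\beta(a)=N(B(a,7r)),\qquad
U_t(a)=\{u\in B(a,32r):\beta(u)\geq t\}.$$
The next two lemmas show that they neither overcount nor miss the cost.

\begin{lemma}\label{L:upper}
\begin{enumerate}
\item The sum of $w(e)/r$, over the directed edges whose tail is within $121r$
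of $Y_\ell^+$, is $O(F(Z_\ell))$.
\item For every $\theta\in\mathbb R_{\geq0}^V$,
$\displaystyle\sum_{a\in Y_\ell^+,\ \theta_a>0}\theta_a\int_0^{\beta(a)}
\frac{dt}{\theta(U_t(a))}\leq600F(Z_\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from (\ref{E:sandwich}) and lemma \ref{L:twosided}, with
$\sigma=F$ and $j=121r$.

For part 2, scan $Y_\ell^+$ in decreasing order of $\beta$. Select a vertex if
it is more than $16r$ from all vertices selected before. Assign each $a$ to a
selected $c$ with $\dist(a,c)\leq16r$ and $\beta(c)\geq\beta(a)$. For fixed $c$
and $t$, the vertices $a$ assigned to $c$ with $\beta(a)\geq t$ lie in each
other's sets $U_t(a)$. Their terms $\theta_a/\theta(U_t(a))$ therefore add up to
at most $1$, and there are no such terms when $t>\beta(c)$. The whole sum is at
most $\sum_c\beta(c)\leq600\sum_cF(B(c,8r))$, and these balls are disjoint
subsets of $Z_\ell$.
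\end{proof}

Let $\mathcal E_\ell$ be the set of directed edges with both ends in
$V_\ell^{+120r}$.

\begin{lemma}\label{L:lower}
There are vertices $c_i\in V_\ell$, pairwise more than $120r$ apart, and numbers
$M_i>0$, such that
$$F(V_\ell)\leq\frac{1201}r\sum_{e\in\mathcal E_\ell}w(e)+\sum_iM_i .$$
Moreover, for each $i$ and each $t\in(M_i/2,M_i]$, there is a set
$U\subseteq B(c_i,11r)$ with $m(U)>0$ such that every $a\in U$ satisfies
$U_t(a)=U$ and $m(B(a,32r))\leq60\ell\,m(U)$.
\end{lemma}
\begin{proof}
Consider symmetric nonnegative weights on the ordered pairs
$p,q\in V_\ell^{+60r}$ with $3r\leq\dist(p,q)\leq120r$, such that the row sum at
each $p$ is at most $F_p$. Choose such weights with maximum total. Let $F'$ be
the vector of row sums, and let $F''=F-F'$ on $V_\ell^{+60r}$.

The path from $p$ to $q$ contains at least $r$ edges $e\in\mathcal E_\ell$ with
$p\in A(\bar e)$ and $q\in A(e)$. For a fixed $e$, the total weight of such
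pairs is at most $\min\{F(A(e)),F(A(\bar e))\}\leq w(e)$. Hence
$F'(V)\leq\frac1r\sum_{e\in\mathcal E_\ell}w(e)$.

By maximality, no two points in the support of $F''$ have distance in
$[3r,120r]$. So this support splits into \emph{clumps} of diameter less than
$3r$, which are more than $120r$ apart. For each clump $C$ that meets $V_\ell$,
choose $c\in C\cap V_\ell$ and put $M=F''(C)$. The balls $B(c,60r)$ are disjoint
subsets of $V_\ell^{+60r}$, and each meets only its own clump. The clumps with
$F'(B(c,60r))\geq M/1200$ have total mass at most $1200F'(V)$. Let $(c_i,M_i)$
list the other clumps. The displayed inequality follows.

Fix one listed clump and $t\in(M/2,M]$. Put
$U=\{u\in B(c,11r):\beta(u)\geq t\}$. If $u\in B(c,4r)$, then $B(u,7r)$ contains
$C$, so $u\in U$. If $11r<\dist(u,c)\leq43r$, then $B(u,8r)$ lies in
$B(c,60r)\setminus C$, so $\beta(u)\leq600F'(B(c,60r))<t$. Therefore $U_t(a)=U$
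for all $a\in U$. Finally, by lemma \ref{L:local},
$$m(B(a,32r))\leq F(B(c,60r))\leq2M\leq2F(C)\leq60\ell\,m(B(c,4r))
\leq60\ell\,m(U).$$
As $M>0$, this also shows that $m(U)>0$.
\end{proof}

\section{Importance sampling in three rounds, proof of theorem \ref{T:encode}}

Take $H=\ln n$, so that $F(V)=\Theta(\|x\|)$. The encoding of a vector $x$
consists of the following linear sketches:
\begin{enumerate}
\item estimators for $W$, for each $\bar m_v$, and for $m(A)$, where $A$ is any
ball or branch of radius less than $\frac14c_0\ln n$;
\item at each scale, estimators for all $N(A(e))$ and all $N(B(v,7r))$;
\item $O(\log^3n)$ independent samplers for $x$, and as many for its restriction
to each of these balls.
\end{enumerate}
This takes $\tilde O(n)$ bits and polynomial time. Each entry of the encoding of
$\mu-\nu$ is the difference of the corresponding entries for $\mu$ and $\nu$.

Condition on all estimators being correct, and fix their values. We write
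$\tilde W$ and $\tilde m(A)$ for the estimated masses, and define $w$, $\beta$
and $U_t$ from the estimated values of $N$. Algorithm \ref{A:trial} describes
one trial. At scale $\ell$ it uses $j=121r$ and $\rho=2j+1$. For an edge
$e=(u,v)$ directed away from $a$, the branch $B_{a,e}=T_{\rho-\dist(a,v)}(e)$ is
the set of $b\in B(a,\rho)$ whose shortest path from $a$ uses $e$.

\begin{algorithm}[ht]
\caption{One trial}\label{A:trial}
\begin{algorithmic}[1]
\STATE \emph{Round 1.} Sample $a$ from $V$.
\STATE \emph{Round 2.} For each scale $\ell\geq4$, sample $b$ from $B(a,\rho)$,
and sample $u_1,\dots,u_\ell$ from $B(a,32r)$.
\STATE \emph{Round 3.} For each scale $\ell\geq4$, set $S_\ell=S'_\ell=0$ if $a$
does not pass. Otherwise set
\begin{align*}
S_\ell&=\frac1r\sum_e\min\Bigl\{1500\ell^2,\
\frac{w(e)}{\tilde m(T_j(\bar e))}\cdot
\frac{\tilde m(B(a,\rho))}{\tilde m(B_{a,e})}\Bigr\},\\
S'_\ell&=\frac{\ell}{\tilde m(B(a,32r))}\int_0^{\beta(a)}
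\frac{dt}{1+|\{i:\beta(u_i)\geq t\}|},
\end{align*}
where $e$ ranges over the edges of the path from $a$ to $b$ with
$a\in T_j(\bar e)$.
\RETURN $S=1+\sum_\ell(S_\ell+S'_\ell)$.
\end{algorithmic}
\end{algorithm}

Every sample uses a fresh sampler. If a sampler fails or returns a zero
coordinate, the trial returns $1$. The sum defining $S_\ell$ has at most $j+1$
terms, and $S'_\ell\leq600\ell^2$ by (\ref{E:sandwich}). So
$1\leq S\leq O(\log^2n)$. In particular, the $n^{-C}$ errors of the samplers
change $\E S$ by $o(1)$, and we ignore them.

\begin{lemma}\label{L:trial}
$W\E S=\Theta(F(V))$.
\end{lemma}
\begin{proof}
We start with $S_\ell$. A vertex $a$ is drawn with probability $\Theta(m_a/W)$.
Given $a\in T_j(\bar e)$, the path uses $e$ with probability
$\Theta(m(B_{a,e})/m(B(a,\rho)))$. Summing over $a$, the edge $e$ contributes
$O(w(e)/r)$ to $W\E S_\ell$. It contributes nothing unless its tail is within
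$j$ of $Y_\ell^+$. By lemma \ref{L:upper}, $W\E S_\ell=O(F(Z_\ell))$.

For the lower bound, let $e\in\mathcal E_\ell$ and
$\tau(e)=\min\{m(T_j(e)),m(T_j(\bar e))\}$. By (\ref{E:sandwich}),
$w(e)\leq600\ell\,\tau(e)$. Call $e$ \emph{steady} if
$m(T_{3j+1}(\bar e))\leq\ell\,\tau(e)$. Suppose that $e$ is steady and $w(e)>0$.
Every $a\in T_j(\bar e)$ is in $Y_\ell^-$, so it passes. Furthermore,
$$B_{a,e}\supseteq T_j(e),\qquad B(a,\rho)\setminus B_{a,e}\subseteq
T_{3j+1}(\bar e).$$
Hence $m(B(a,\rho))\leq(1+\ell)\,m(B_{a,e})$, and the second argument of the
minimum is at most $600\ell\cdot2(1+\ell)\leq1500\ell^2$. So $e$ contributes
$\Omega(w(e)/r)$. If neither $e$ nor $\bar e$ is steady, then
$$w(e)\leq600\min\{m(T_{3j+1}(e)),m(T_{3j+1}(\bar e))\}.$$
By lemma \ref{L:twosided}, the sum of $w(e)$ over these edges is
$O(r\,m(Z_\ell))$. Since $w(e)=w(\bar e)$, we conclude that
\begin{equation}\label{E:first}
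\frac1r\sum_{e\in\mathcal E_\ell}w(e)=O\bigl(W\E S_\ell+m(Z_\ell)\bigr).
\end{equation}

We turn to $S'_\ell$. Given $a$ and $t\leq\beta(a)$, the count
$X=|\{i:\beta(u_i)\geq t\}|$ is binomial with $\ell$ trials and success
probability $q=\Theta(m(U_t(a))/m(B(a,32r)))$. Therefore
$$\frac1{1+\ell q}\leq\E\frac1{1+X}\leq\frac1{\ell q}.$$
The upper bound, with part 2 of lemma \ref{L:upper} for $\theta=m$, gives
$W\E S'_\ell=O(F(Z_\ell))$. Now take $i$, $t$ and $U$ as in lemma \ref{L:lower}.
Every $a\in U$ passes, has $\beta(a)\geq t$, and has $\ell q=\Omega(1)$. At
level $t$ these vertices contribute $\Omega(\sum_{a\in U}m_a/m(U))=\Omega(1)$ to
$W\E S'_\ell$. The sets $U$ for different $i$ are disjoint. Integrating over $t$
gives
\begin{equation}\label{E:second}
\sum_iM_i=O(W\E S'_\ell).
\end{equation}

Finally we sum over the scales. Recall that $W\leq F(V)$, that the sets $Z_\ell$
overlap at most three times, and that $F(V_1)+F(V_2)=O(W)$. The upper bounds
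give $W\E S=O(F(V))$. Lemma \ref{L:lower}, with (\ref{E:first}) and
(\ref{E:second}), gives $F(V)=O(W\E S)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{T:encode}]
Run $O(\log^2n)$ independent trials in parallel. Since $1\leq S\leq O(\log^2n)$,
Chebyshev's inequality puts their average within a factor of $2$ of $\E S$ with
probability $0.9$. Output this average times $\tilde W$ times a suitable
constant. By lemmas \ref{L:sink} and \ref{L:trial}, the ratio is $O(1)$. The
trials read $\polylog(n)$ bits in three rounds.

For the running time, store a shortest path table during preprocessing, and
replace the samplers by the binary importance sampling of \cite{Li10}. To sample
from $V$, descend a fixed balanced binary tree on $V$, choosing each child in
proportion to its estimated mass. To sample from a ball, descend in the same
way, using that a ball or branch is the disjoint union of one vertex and at most
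$d$ branches of smaller radius. Each descent has $O(\log n)$ steps. So
estimators with error $\e=c/\log n$, for a small constant $c$, give the correct
probabilities within a factor of $1\pm\frac12$. The encoding still has
$\tilde O(n)$ bits, and every step now takes $\polylog(n)$ time.
\end{proof}

\section{Removing adaptivity, proofs of theorem \ref{T:sketch} and
\ref{T:doubling}}

When $H$ is small, the quantities of section \ref{S:structure} depend on small
balls, and a sketch can recover such a ball entirely. We do this by precision
sampling \cite{AKO11}, in the form with exponential variables \cite{And17}.

\begin{proof}[Proof of theorem \ref{T:sketch}]
We give a sketch of size $\tilde O(e^{O(H)})$ that estimates $F(V)$ within a
constant factor. By lemma \ref{L:sink}, taking $H=C\ln n/D$ for a large constant
$C$ then proves the theorem for $D\geq C$. For $D<C$ we store the whole
distribution.

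Using the exact values of $N$, define for each scale $\ell\geq4$
$$\Phi_\ell(a)=\frac1r\sum_{e\text{ with tail }a}w(e)
+\int_0^{\beta(a)}\frac{dt}{|U_t(a)|},\qquad\text{and put}\qquad
\Phi^\pm(a)=\sum_{\ell\geq4:\ a\in Y_\ell^\pm}\Phi_\ell(a).$$
By lemma \ref{L:upper} with $\theta=\mathbf 1$, and by lemma \ref{L:lower},
\begin{equation}\label{E:phi}
W+\sum_a\Phi^-(a)=\Theta(F(V)),\qquad W+\sum_a\Phi^+(a)=\Theta(F(V)).
\end{equation}
The number $\Phi_\ell(a)$ is a function of the restriction of $x$ to
$B(a,500r)$, and it vanishes when this restriction does. If each coordinate
changes by at most $\eta$, then $\Phi_\ell(a)$ changes by at most
$e^{O(H)}\eta$. Indeed $r=O(H)$, each $N(A)$ is a seminorm bounded as in lemma
\ref{L:linear}, and the integral changes by at most the total change of the
values $\beta(u)$, $u\in B(a,32r)$. In particular,
$\Phi_\ell(a)\leq e^{O(H)}\bar m_a$.

Let the vector $y_a$ consist of the restriction of $x$ to $B(a,500r)$ at the
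largest scale, together with the Cauchy projections of an estimator for
$\bar m_a$. Let $E_a$ be independent standard exponential variables. The sketch
consists of an estimator for $W$ and a CountSketch of $z=(y_a/E_a)_{a\in V}$.
The absolute value of a standard Cauchy variable, and the variable $1/E_a$, both
exceed $n^2$ with probability $O(n^{-2})$, and have mean $O(\log n)$ when
truncated there. As $\sum_a\bar m_a\leq2W$, with probability $0.99$ we have
$\|z\|_1\leq\tilde O(e^{O(H)})W$. So for any $\e=e^{-O(H)}$, a CountSketch of
size $\tilde O(e^{O(H)})$ gives every entry of every $y_a$ with error at most
$\eta_a=\e WE_a$.

From these approximate entries the decoder computes $\tilde R(a)$. It lets
$\hat\Phi(a)$ be the sum of the approximate values of $\Phi_\ell(a)$ over the
scales $\ell\geq4$ at which $a$ passes. If $\eta_a\leq\bar m_a/3$, then
$\bar m_a/W$ is known within a factor of $7$. So these scales include all $\ell$
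with $a\in Y_\ell^-$, and only $\ell$ with $a\in Y_\ell^+$. If
$\eta_a>\bar m_a/3$, then all exact and approximate values of $\Phi_\ell(a)$ are
at most $e^{O(H)}\eta_a$. In both cases, for a suitable $\e$,
$$\Phi^-(a)-WE_a\leq\hat\Phi(a)\leq\Phi^+(a)+WE_a .$$
The decoder computes $2\tilde W+\max_a\hat\Phi(a)/E_a$. For either sign,
$\max_a\Phi^\pm(a)/E_a$ is distributed as $\sum_a\Phi^\pm(a)$ divided by one
standard exponential variable. It is therefore within a factor of $100$ of this
sum with probability at least $0.98$. By (\ref{E:phi}), the result is
$\Theta(F(V))$ with probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of theorem \ref{T:doubling}]
Attach a path with $n-2^\alpha$ new vertices to one vertex of $G_{2^\alpha}$.
Any ball is covered by $2^\alpha$ balls of half the radius centered in
$G_{2^\alpha}$, and $O(1)$ more centered on the path. So the doubling dimension
is at most $\alpha+1$. The proof of theorem \ref{T:lower} works with any unit of
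mass at most $2^{-3\alpha}$, and gives $s\geq c\,2^{c\alpha/D}$. Hence
$D=\Omega(\alpha/\log s)$.

EMD over this metric is a sum of two terms. The first is the cost on the path,
where the flow is a fixed linear function of $\mu-\nu$; one estimator handles
it. The second is EMD over $G_{2^\alpha}$, after the mass of the path is moved
to the attachment vertex. We handle it by theorem \ref{T:encode}, using numbers
of $O(\log n)$ bits.
\end{proof}

\section{Conclusions}

Over the metrics $G_n$, sketches for EMD with ratio $D$ have size
$n^{\Theta(1/D)}$ up to polylogarithmic factors, while three rounds of adaptive
reading give a constant ratio with $\polylog(n)$ bits. So no general conversion
of encoding schemes for EMD into sketches can keep the ratio within a constant
factor and the size polynomial in the query time.

We do not know whether two rounds suffice over $G_n$. Our encoding scheme also
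relies on the sparsity of small subgraphs, which does not follow from expansion.
It would be interesting to know whether some other expander requires
$n^{\Omega(1/D)}$ bits even with interaction.

\appendix
\section{Proof of lemma \ref{L:graph}}
\begin{proof}
Take a random $d$-regular multigraph in the configuration model, with $d=100$.
Fix a set of $s\leq n/4$ vertices, and expose the partners of its half-edges one
at a time. There are at most $ds$ steps, and each creates an edge inside the set
with conditional probability at most $2s/n$. So the set spans at least $j$ edges
with probability at most $2^{ds}(2s/n)^j$. For a constant $A$, the probability
that some set of size $s$ spans at least $s+As/\ln(n/2s)$ edges is thus at most
$$(en/s)^s\,2^{ds}\,(2s/n)^s\,e^{-As}=(2^{d+1}e^{1-A})^s .$$
The sum over $s\geq1$ tends to $0$ as $A$ grows.

The multigraph is simple with probability bounded away from zero. By Friedman's
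theorem \cite{Fri08}, with probability $1-o(1)$ a random simple $d$-regular
graph has all nontrivial adjacency eigenvalues at most $2\sqrt{d-1}+0.1<20$ in
absolute value. So for a large constant $A$ there is a simple graph with this
eigenvalue bound in which every set of $1\leq s\leq n/4$ vertices spans at most
\begin{equation}\label{E:sparse}
s\bigl(1+2A/\ln(n/s)\bigr)
\end{equation}
edges.

Let $c_0=1/(10A)$, and call a cycle short if its length is less than $c_0\ln n$.
Two distinct short cycles with a common vertex would span at least $s+1$ edges
on $s<2c_0\ln n$ vertices, contradicting (\ref{E:sparse}). So the short cycles
are vertex-disjoint. Delete one edge from each, which gives property 2. The
deleted edges form a matching, whose Laplacian has norm at most $2$. Hence
$\|P-J\|\leq0.22$, which is property 1.

Property 3 is immediate if $S$ spans a forest. Otherwise $s=|S|\geq c_0\ln n$,
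so $s/(s-1)\leq1+2/(c_0\ln(n/s))$, and the property follows from
(\ref{E:sparse}).

For property 4, let $t\geq0$ be an integer, $S=\{\phi\leq0\}$ and
$S'=\{\phi>t\}$. These sets are more than $t$ apart, so
$$0=\langle1_{S'},P^t1_S\rangle\geq|S||S'|/n-4^{-t}\sqrt{|S||S'|}.$$
As $|S|\geq n/2$, we get $|S'|\leq2n16^{-t}$. The same holds for $-\phi$.
Therefore
$\sum_ve^{|\phi(v)|}\leq n+\sum_{t\geq0}4n16^{-t}e^{t+1}\leq15n$.
\end{proof}

\end{document}
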